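# REGULAR SUBDIFFERENTIABILITY OF VECTOR-VALUED CONVEX FUNCTIONS WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

## Abstract.

Let $f$ be a convex function from a Mackey space into a locally convex space $Y$ ordered by a closed, weakly normal cone $C$. Suppose that $f$, as a map into $Y$ with its weak topology, is continuous at an interior point $x_0$ of its domain. Zowe proved the formula $\varphi\circ\partial f(x_0)=\partial(\varphi\circ f)(x_0)$ for $\varphi$ in the dual cone $C'$, under assumptions which make the order intervals weakly compact. We replace compactness by a completeness condition involving the seminorm that $\varphi$ induces on $C-C$. When this seminorm is a norm, the condition is necessary and sufficient for the formula to hold for all such $f$. In particular, the formula holds whenever $Y$ is sequentially complete and $\varphi$ is interior to $C'$ in the strong topology. At boundary points it can fail: a Banach space $Y$ is reflexive if and only if the formula holds for all $f$, all $\varphi\in C'$ and all closed convex cones $C$ whose dual cone has norm interior points.

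## 1. Introduction and notations.

Let $X$ and $Y$ be separated real locally convex spaces with duals $X'$ and $Y'$. The space $Y$ is ordered by a closed convex cone $C$ with $C\cap -C=\{0\}$, and $C'\subset Y'$ is the dual cone. The subscripts $\sigma,\tau,\beta$ refer to the weak, Mackey and strong topologies; thus $(C')^\circ_\beta$ is the strong interior of $C'$. We consider a convex function $f:K\to Y$ on a convex set $K\subset X$, under two standing assumptions:

(1.1) *$x_0$ is interior to $K$, and $f:K\to Y_\sigma$ is continuous at $x_0$;*

(1.2) *$Y'=C'-C'$, that is, $C$ is weakly normal.*

The second is automatic if $C$ is normal or $(C')^\circ_\beta\ne\emptyset$. The *subdifferential* $\partial f(x_0)$ consists of the continuous linear maps $T:X\to Y$ with $T(x-x_0)\le f(x)-f(x_0)$ on $K$. For $\varphi\in C'$ the scalar subdifferential $\partial(\varphi\circ f)(x_0)$ is nonvoid and contains $\varphi\circ\partial f(x_0)$. One calls $f$ *regularly subdifferentiable* at $x_0$ if

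$$\varphi\circ\partial f(x_0)=\partial(\varphi\circ f)(x_0)\tag{1.3}$$

for all $\varphi\in C'$. We say that a single $\varphi\in C'$ has the *lifting property* if (1.3) holds for every Mackey space $X$ and every convex $f$ satisfying (1.1).

Valadier [10] studied these questions for order complete vector lattices. Zowe [12, Theorems 3.3, 3.4 and the note added in proof] dispensed with the lattice structure. He showed that $\partial f(x_0)$ is nonvoid and that (1.3) holds if $X$ is a reflexive Banach space and $(C')^\circ_\tau\neq\emptyset$. The cone then has a weakly compact base, and so its order intervals are weakly compact. Further results of this kind are due to Borwein [1].

A method of Fel'dman [3], developed by Borwein [2] and Németh [6], needs no geometric assumption on $X$. If decreasing nets in $C$ have infima, it produces linear minorants attaining any given directional derivative. When the order intervals are weakly compact, the left side of (1.3) is weak\* compact, and equality follows by separation. For order complete lattices there is also the disintegration theorem for Maharam operators [5, Chapter 4]. Outside lattices, the conditions for the lifting property that we know from the literature all rest on compactness.

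We show that completeness is what matters. On $E:=C-C$ consider the seminorm

$$\|y\|_\varphi:=\inf\{\varphi(c): -c\le y\le c\}.$$

It equals $\varphi$ on $C$, and $|\psi(y)|\le\|y\|_\varphi$ whenever $\psi$ and $\varphi-\psi$ belong to $C'$. Hence it is a norm if these $\psi$ separate points, in particular if $\varphi\in(C')^\circ_\beta$. It is also a norm if $Y$ is a lattice and $\varphi$ is strictly positive.

In section 2 we single out a class of order bounded $\|\cdot\|_\varphi$-Cauchy nets, called *tame*. Our main result, theorem 3.3, says that *if $\|\cdot\|_\varphi$ is a norm, then $\varphi$ has the lifting property exactly when every tame net in $C$ converges in this norm to a point of $C$.* For arbitrary $\varphi\in C'$ we obtain a sufficient condition, which covers the weakly compact case, and a separate necessary condition. The existence of some subgradient under our sufficient condition already follows from Fel'dman's method. The new point is that $\varphi\circ T$ can be prescribed.

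Section 4 treats cones with a bounded base, whose order intervals need not be compact in any separated locally convex topology. Section 5 shows that the hypothesis of Fel'dman's method does not imply (1.3), even when $X$ is a Hilbert space.

Zowe first lifts the exposed points of $\partial(\varphi\circ f)(x_0)$ and then passes to their closed convex hull by compactness. We keep the first half of this plan, with extreme points in place of exposed points. For the second half we use a maximal Choquet measure to turn an arbitrary subgradient into an extreme one over a larger domain. Necessity is proved by encoding a tame net in an explicit sublinear map.

## 2. Auxiliary propositions.

Fix $\varphi\in C'$. We write $\pm y\le c$ for $-c\le y\le c$; this implies $c\in C$. A net is *order bounded* if all its terms lie in one order interval.

Let $I$ be a directed set. A family $\mathscr V$ of order bounded nets $v=(v_i)_{i\in I}$ in $E$ is *self-controlled* if for each $v\in\mathscr V$ and $\varepsilon>0$ there are $y\in E$ and $w\in\mathscr V$ such that

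$$\pm(v_i-y)\le w_i,\qquad \varphi(w_i)\le\varepsilon\qquad\text{for all sufficiently large } i.\tag{2.1}$$

A net is *tame* if it belongs to a self-controlled family. Clearly tame nets are $\|\cdot\|_\varphi$-Cauchy, and subnets of tame nets are tame. In a vector lattice all order bounded Cauchy nets are tame, as one sees by taking $y=v_k$ and $w_i=|v_i-v_k|$ with $k$ large.

**PROPOSITION 2.1.** (i) *Let $\mathscr G$ be a family of order bounded nets in $E$, indexed by $I$. Suppose that for every $v\in\mathscr G$ and $\varepsilon>0$, (2.1) holds with some $y\in E$ and some $w$ in the linear hull of $\mathscr G$. Then this hull is self-controlled.*

(ii) *The tame nets on $I$ form a self-controlled vector space. It contains all monotone order bounded nets in $E$. It also contains every order bounded net in $E$ for which (2.1) can be satisfied, for each $\varepsilon$, with a constant net $w$.*

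PROOF. If $\pm(v^k_i-y^k)\le w^k_i$ for finitely many $k$, then

$$\pm\sum_k\alpha_k(v_i^k-y^k)\le\sum_k|\alpha_k|w_i^k .$$

This gives (i). Unions of self-controlled families are self-controlled, so the first assertion of (ii) follows. The monotone order bounded nets form a self-controlled family: take $y=v_k$ with $k$ large, and $w=v-v_k$ or $w=v_k-v$. For the last assertion, use the family consisting of the given net and all constant nets. ∎

Our sufficient condition is the following.

(H) *There is a separated vector topology $\mathscr T$ on $E$, making $\varphi|_E$ continuous, such that every tame net in $C$ has a $\mathscr T$-cluster point in $C$.*

**PROPOSITION 2.2.** *Assume* (H). *For each directed set $I$ there is a linear map* $\operatorname{Lim}$ *from the tame nets on $I$ into $E$ which sends constant nets to their values and satisfies*

$$\varphi(\operatorname{Lim}v)=\lim_i\varphi(v_i),\qquad \operatorname{Lim}v\ge0\ \text{ if } v_i\ge 0\text{ for all large } i.$$

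PROOF. Fix a universal subnet $(i(\alpha))$ of the identity net on $I$. If $v$ is tame with lower bound $a$, then $(v_{i(\alpha)}-a)$ is a tame universal net in $C$. A universal net converges to each of its cluster points. Hence $(v_{i(\alpha)})$ has a unique $\mathscr T$-limit, which we call $\operatorname{Lim}v$. If $v_i\ge0$ for large $i$, then (H), applied to a tail of this subnet, shows that the limit lies in $C$. The other properties are immediate. ∎

The next proposition is Fel'dman's argument [3]; see also [2], [6].

**PROPOSITION 2.3.** *Assume* (H). *Let $D$ be a convex absorbing subset of a vector space $Z$, and let $q:D\to E$ be convex with $q(0)=0$. Then*

$$q'(x):=\inf\{t^{-1}q(tx):t>0,\ tx\in D\}$$

*exists for all $x\in Z$. The map $q'$ is sublinear, $q'\le q$ on $D$, and $\varphi(q'(x))=\inf_t t^{-1}\varphi(q(tx))$. Moreover, there is a linear map $Z\to E$ which minorizes $q$ on $D$.*

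PROOF. Apply $\operatorname{Lim}$ to a tail of a decreasing net in $E$ which is bounded below. By proposition 2.2 the result is the infimum of the net. Such infima therefore exist, are additive, and commute with $\varphi$.

The quotients $t^{-1}q(tx)$ decrease as $t\downarrow0$, and are bounded below by $-r^{-1}q(-rx)$ for small $r>0$. So $q'$ exists and is positively homogeneous. It is subadditive because, for small $t$,

$$t^{-1}q(t(x+z))\le(2t)^{-1}q(2tx)+(2t)^{-1}q(2tz).$$

Every sublinear $s:Z\to E$ with $s\le q'$ satisfies $s(x)\ge-q'(-x)$. Thus a chain of such maps has a pointwise infimum, which is again sublinear. By Zorn's lemma there is a minimal one, $s$. For $h\in Z$ put $q_h(x)=s(h+x)-s(h)$. Then $q_h'\le q_h\le s$, so $q_h=s$ by minimality. At $x=-h$ this reads $s(-h)=-s(h)$. Hence $s$ is linear. ∎

We now lift functionals satisfying (2.2) below. This is a form of the known criterion for $l$ to be an extreme linear minorant of $\varphi\circ p$; compare [5, Chapter 2].

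**PROPOSITION 2.4.** *Assume* (H). *Let $p:Z\to E$ be sublinear, and let $l$ be a linear form on $Z$ such that $\rho:=\varphi\circ p-l\ge0$ and*

$$\inf_{h\in Z}\big(\rho(h+x)+\rho(h)\big)=0\qquad\text{for all }x\in Z.\tag{2.2}$$

*Then there is a linear $T:Z\to E$ with $T\le p$ and $\varphi\circ T=l$.*

PROOF. Let $I$ consist of the pairs $i=(F,\varepsilon)$, where $F\subset Z$ is finite, $0\in F$ and $\varepsilon>0$. It is directed by increasing $F$ and decreasing $\varepsilon$. Given $i$, choose for each $x\in F$ a point $k_x$ with $\rho(k_x+x)+\rho(k_x)<\varepsilon/|F|$, and put $h_i=\sum_{x\in F}k_x$. By subadditivity $\rho(h_i+x)<\varepsilon$ for $x\in F$. Thus $\rho(h_i+x)\to0$ for every $x\in Z$. The convex maps

$$\Delta_i(x):=p(h_i+x)-p(h_i)$$

therefore satisfy

$$-p(-x)\le\Delta_i(x)\le p(x),\qquad \varphi(\Delta_i(x))\to l(x).$$

We claim that the nets $(\Delta_i(x))_i$ are tame. For $x,k\in Z$ set

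$$c_i=p(k+x)-\Delta_i(k+x),\qquad d_i=p(k)+\Delta_i(x)-\Delta_i(k+x).$$

Both lie in $C$ by subadditivity of $p$. With $y=p(k+x)-p(k)$ we have $\Delta_i(x)-y=d_i-c_i$, whence

$$\pm(\Delta_i(x)-y)\le c_i+d_i,\qquad \varphi(c_i+d_i)\to\rho(k+x)+\rho(k).$$

By (2.2) the last number can be made arbitrarily small. The claim follows from proposition 2.1 (i), applied to the constant nets together with all nets $(\Delta_i(z))_i$, $z\in Z$.

Now $q(x):=\operatorname{Lim}\Delta_i(x)$ is convex, $q(0)=0$, $q\le p$ and $\varphi\circ q=l$. Proposition 2.3 gives a linear $T\le q$. The linear forms $\varphi\circ T\le l$ must coincide. ∎

To remove (2.2) we use the following result of Choquet theory [8, Section 4].

**LEMMA 2.5.** *Let $A$ be a compact convex set in a separated locally convex space. Each point of $A$ is the barycentre of a Radon probability measure $\mu$ on $A$ such that $\int\hat\alpha\,d\mu=\int\alpha\,d\mu$ for every continuous real function $\alpha$ on $A$. Here $\hat\alpha$ is the infimum of the continuous affine majorants of $\alpha$.*

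**PROPOSITION 2.6.** *Assume* (H). *If $p:Z\to E$ is sublinear and $l_0\le\varphi\circ p$ is a linear form, then there is a linear $T:Z\to E$ with $T\le p$ and $\varphi\circ T=l_0$.*

PROOF. Put $g=\varphi\circ p$. The set $A$ of linear forms $l\le g$ is convex, and compact for pointwise convergence. Choose $\mu$ as in lemma 2.5, with barycentre $l_0$. For $l\in A$ let

$$\rho_l=g-l,\qquad s_l(x)=\inf_h\big(\rho_l(h+x)+\rho_l(h)\big).$$

The function $s_l$ is nonnegative and sublinear. The choices $h=0$ and $h=-x$ give $s_l(x)\le\rho_l(x)$ and $s_l(x)\le\rho_l(-x)$.

Fix $x$. By the Hahn–Banach theorem there is a linear form $m\le s_l$ with $m(x)=s_l(x)$, and the two bounds show that $l\pm m\in A$. For $\alpha(l)=l(x)^2$ we get

$$\hat\alpha(l)\ge\tfrac12\big(\alpha(l+m)+\alpha(l-m)\big)=\alpha(l)+s_l(x)^2 .$$

Consequently, for each fixed $x$,

$$s_l(x)=0\quad\text{for $\mu$-almost all } l.\tag{2.3}$$

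Let $\bar Z$ be the vector space of Borel maps $\xi:A\to Z$ with finitely many values. Define

$$\bar p(\xi)=\sum_{x\in\xi(A)}\mu(\xi=x)\,p(x),\qquad \bar l(\xi)=\int l(\xi(l))\,d\mu(l).$$

Then $\bar p$ is sublinear and $\bar l$ is linear. On constant maps they reduce to $p$ and $l_0$. Also

$$\bar\rho(\xi):=\varphi(\bar p(\xi))-\bar l(\xi)=\int\rho_l(\xi(l))\,d\mu(l)\ge0 .$$

We verify (2.2) for $\bar\rho$. Let $\xi$ take $n$ values, and let $\varepsilon>0$. For each value $x$, the open sets

$$\{l\in A:\rho_l(h+x)+\rho_l(h)<\varepsilon\},\qquad h\in Z,$$

have a union of measure one, by (2.3). Since $\mu$ is Radon, finitely many of them cover $A$ up to measure $\varepsilon$. Hence there are $\omega\in\bar Z$ and a Borel set $N$ with $\mu(N)\le n\varepsilon$ such that $\omega=0$ on $N$ and

$$\rho_l(\omega(l)+\xi(l))+\rho_l(\omega(l))<\varepsilon\qquad(l\notin N).$$

On $N$ the left side is at most $M:=\max_{x\in\xi(A)}(g(x)+g(-x))$. Therefore $\bar\rho(\omega+\xi)+\bar\rho(\omega)\le(1+nM)\varepsilon$.

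Apply proposition 2.4 to $\bar p$ and $\bar l$, and restrict the resulting operator to the constant maps. ∎

The remaining two propositions serve the converse and do not assume (H). Let $c_{00}$ be the space of finitely supported real sequences indexed by $0,1,2,\dots$, with unit vectors $e_m$ and positive cone $c_{00}^+$.

**PROPOSITION 2.7.** *Let $b_j\in C$, $0<\eta_j\le1$ and $y_{jm}\in C$ satisfy*

$$\eta_jb_j\le y_{jm}\le b_j\qquad(0\le j<m),\tag{2.4}$$

$$\pm(y_{jk}-y_{jm})\le4^{-k}\eta_j\,y_{km}\qquad(0\le j<k<m).\tag{2.5}$$

*For $a\in c_{00}^+$ put $t_j=\sum_{m\ge j}a_m$ and*

$$P(a)=-\sum_{j<m}\frac{a_ja_m}{t_j}\,y_{jm},$$

*omitting terms with $t_j=0$. Then $P$ is sublinear on $c_{00}^+$. With $B_m=b_0+\dots+b_m$ we have*

$$\pm\big(P(a+re_m)-P(a)\big)\le rB_m\qquad(r\ge0).\tag{2.6}$$

PROOF. Restrict $a$ to the coordinates $0,\dots,N$. There $P$ is continuous and positively homogeneous, with values in a finite dimensional space. As $C$ is closed, it suffices to prove convexity and (2.6) where $a_0,\dots,a_N>0$. For $j<k\le N$ write

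$$\lambda_j=\frac{a_j}{t_j},\qquad z_{jk}=\frac1{t_k}\sum_{m=k}^Na_my_{jm},\qquad S_j=t_{j+1}z_{j,j+1}.$$

Then $S_j$ is linear in $a$, $S_j/t_j=(1-\lambda_j)z_{j,j+1}$, and $P=-\sum_{j<N}\lambda_jS_j$.

Let dots denote derivatives along a straight line. Since $\ddot\lambda_j=-2\dot\lambda_j\dot t_j/t_j$, the second derivative of $\lambda_jS_j$ is

$$2t_j\dot\lambda_j\,(S_j/t_j)^{\textstyle\cdot}=-2t_j\dot\lambda_j^2z_{j,j+1}+2\dot\lambda_jt_{j+1}\dot z_{j,j+1}.$$

For $j<k<N$ we have $z_{jk}=\lambda_ky_{jk}+(1-\lambda_k)z_{j,k+1}$, and hence

$$t_k\dot z_{jk}=t_k\dot\lambda_k(y_{jk}-z_{j,k+1})+t_{k+1}\dot z_{j,k+1}.$$

Moreover $\dot z_{jN}=0$. Combining these identities, we obtain

$$\tfrac12\ddot P=\sum_{j<N}t_j\dot\lambda_j^2z_{j,j+1}-\sum_{j<k<N}t_k\dot\lambda_j\dot\lambda_k(y_{jk}-z_{j,k+1}).\tag{2.7}$$

Let $\psi\in C'$, and put $\zeta_j=\psi(z_{j,j+1})$ and $D_{jk}=|\psi(y_{jk}-z_{j,k+1})|$. From (2.4) we get $D_{jk}\le\psi(b_j)\le\zeta_j/\eta_j$. Averaging (2.5) over $m>k$ with weights $a_m/t_{k+1}$ gives $D_{jk}\le4^{-k}\eta_j\zeta_k$. Multiplying the two bounds, we find

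$$D_{jk}\le2^{-k}(\zeta_j\zeta_k)^{1/2}.$$

Put $\gamma_j=|\dot\lambda_j|(t_j\zeta_j)^{1/2}$. Since $t_k\le(t_jt_k)^{1/2}$ for $j<k$, (2.7) yields

$$\tfrac12\psi(\ddot P)\ge\sum_j\gamma_j^2-\sum_{j<k}2^{-k}\gamma_j\gamma_k\ge\sum_j\Big(1-\frac{1+j}{2^{j+1}}\Big)\gamma_j^2\ge0 .$$

Thus $\psi\circ P$ is convex for every $\psi\in C'$. By the bipolar theorem $P$ is convex.

Finally, the partial derivative of $\lambda_jS_j$ with respect to $a_m$ is $0$ for $m<j$. It is $(1-\lambda_j)S_j/t_j$ for $m=j$, and $\lambda_j(y_{jm}-S_j/t_j)$ for $m>j$. The last two expressions lie in $[-b_j,b_j]$, and (2.6) follows. ∎

**PROPOSITION 2.8.** *Let $v$ be a tame net in $[0,u]$, and let $\delta>0$. There are a sublinear $p:c_{00}\to E$, a linear form $l\le\varphi\circ p$ and elements $B_m\in C$ with the following properties.*

(i) *$\pm(p(x+re_m)-p(x))\le2|r|B_m$ for all $x$, $m$ and real $r$.*

(ii) *If some linear $T:c_{00}\to Y$ satisfies $T\le p$ and $\varphi\circ T=l$, then $v$ converges for $\|\cdot\|_\varphi$ to a point of $C-\delta u$.*

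PROOF. We construct tame nets $v^k$, indices $i_0\le i_1\le\cdots$, elements $b_k\in C$ and numbers $0<\eta_k\le1$ such that, for $i\ge i_k$,

$$\eta_kb_k\le v^k_i\le b_k,$$

and, if $k\ge1$,

$$\varphi(v_i^k)\le1/k,\qquad \pm(v^j_i-v^j_{i_k})\le4^{-k}\eta_jv^k_i\quad(j<k).\tag{2.8}$$

Start with $v^0=v+\delta u$, $b_0=(1+\delta)u$, $\eta_0=\delta/(1+\delta)$ and any $i_0$.

At step $k\ge1$ let $\kappa=4^{-k}\min_{j<k}\eta_j$. Apply (2.1) to the nets $\kappa^{-1}v^j$, $j<k$, and add the controlling nets. This gives a tame net $w$, points $y^j\in E$ and an index $i_k\ge i_{k-1}$ with

$$\pm(v^j_i-y^j)\le\kappa w_i,\qquad\varphi(w_i)\le 1/(4k)\qquad(i\ge i_k,\ j<k).$$

Choose an upper bound $c\in C$ of the net $w+w_{i_k}$, and $\varepsilon>0$ with $\varepsilon\varphi(c)\le1/(2k)$. The requirements are met by

$$v^k=w+w_{i_k}+\varepsilon c,\qquad b_k=(1+\varepsilon)c,\qquad\eta_k=\varepsilon/(1+\varepsilon).$$

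The elements $y_{jm}:=v^j_{i_m}$, $j<m$, satisfy (2.4) and (2.5). By (2.8) the limits $\theta_j=\lim_m\varphi(y_{jm})$ exist and $\theta_j\to0$. Also $0\le\theta_j\le\varphi(b_j)$. With $P$ and $B_m$ from proposition 2.7, put

$$p(x)=P(|x|)+\sum_m|x_m|B_m,\qquad l(x)=\sum_mx_m\big(\varphi(B_m)-\theta_m\big),$$

where $|x|=(|x_m|)_m$. By (2.6) the sublinear map $a\mapsto P(a)+\sum a_mB_m$ is increasing on $c_{00}^+$. Hence $p$ is sublinear. Property (i) also follows from (2.6).

Let $a\in c_{00}^+$, and let $m$ lie beyond its support. Since $P(re_m)=0$,

$$P(a)\ge P(a+re_m)\longrightarrow-\sum_{j<m}a_jy_{jm}\qquad(r\to\infty).$$

Applying $\varphi$ and letting $m\to\infty$ gives $\varphi(P(a))\ge-\sum a_j\theta_j$. The coefficients of $l$ are nonnegative, so $l(x)\le l(|x|)\le\varphi(p(x))$.

Now let $T$ be as in (ii), and put $d_m=B_m-Te_m$. Then $\varphi(d_m)=\theta_m$, and $\sum a_md_m\ge-P(a)$ for $a\in c_{00}^+$. The choice $a=e_m$ shows that $d_m\in C$. The choice $a=e_0+re_m$, with $m\ge1$ and $r>0$, shows that

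$$c_{m,r}:=d_0+rd_m-\frac r{1+r}\,y_{0m}\in C.$$

Therefore

$$\|d_0-y_{0m}\|_\varphi\le\varphi(c_{m,r})+r\theta_m+\frac{\varphi(y_{0m})}{1+r}\longrightarrow\frac{2\theta_0}{1+r}\qquad(m\to\infty).$$

As $r$ is arbitrary, $v_{i_m}=y_{0m}-\delta u$ converges to $d_0-\delta u$. By (2.8), $\|v_i-v_{i_m}\|_\varphi\le1/m$ for $i\ge i_m$. So the whole net converges to the same point. ∎

## 3. Main theorems.

**THEOREM 3.1.** *Let $\varphi\in C'$ satisfy* (H), *and let $X$ be a Mackey space. Then $\partial f(x_0)$ is nonvoid, convex and equicontinuous as a set of maps into $Y_\sigma$, and*

$$\varphi\circ\partial f(x_0)=\partial(\varphi\circ f)(x_0).$$

*Condition* (H) *holds in each of the following cases:*

(a) *the order intervals are weakly compact;*

(b) *$\|\cdot\|_\varphi$ is a norm in which every order interval $[0,u]$ is complete.*

PROOF. Put $D=K-x_0$ and $f_0(x)=f(x_0+x)-f(x_0)$. Let $\Pi$ be an algebraic linear projection of $Y$ with kernel $E$. By convexity of $f$, the map $\Pi\circ f_0$ is affine on $D$. It vanishes at $0$, so it is the restriction of a linear map $L:X\to Y$. Then $q=f_0-L$ is convex on $D$ with values in $E$.

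Let $x'\in\partial(\varphi\circ f)(x_0)$. By proposition 2.3, $x'-\varphi\circ L\le\varphi\circ q'$. Proposition 2.6 gives a linear $T_0\le q'$ with $\varphi\circ T_0=x'-\varphi\circ L$. The map $T=T_0+L$ satisfies $T\le f_0$ on $D$ and $\varphi\circ T=x'$.

For any linear $T$ with $T\le f_0$ on $D$, and any $\psi\in C'$,

$$|\psi(Tx)|\le\max\{|\psi(f_0(x))|,\ |\psi(f_0(-x))|\}\qquad(x\in D\cap-D).$$

By (1.1) and (1.2), these maps $T$ form an equicontinuous set of maps into $Y_\sigma$. In particular each is weakly continuous. Since $X$ is a Mackey space, each is continuous into $Y$ [9, IV.7.4]. This proves (1.3), and hence $\partial f(x_0)\ne\emptyset$. Convexity is clear.

A tame net in $C$ is a Cauchy net in some $[0,u]$. So (H) holds with the weak topology in case (a), and with the topology of $\|\cdot\|_\varphi$ in case (b). ∎

REMARK. Case (a) contains the setting of [12], by Proposition 4.1 there. The Mackey property was used only for the continuity of $T$ into $Y$. It can be omitted if $C$ is normal and $f:K\to Y$ is continuous at $x_0$, because $-f_0(-x)\le Tx\le f_0(x)$ near $0$.

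**THEOREM 3.2.** *If $\varphi\in C'$ has the lifting property, then every tame net converges for $\|\cdot\|_\varphi$. More precisely, a tame net in $[0,u]$ has, for every $\delta>0$, a limit in $C-\delta u$.*

*If $Y$ is a Banach space, it is enough to assume (1.3) at $x_0=0$ for all Lipschitz sublinear maps $\ell^2\to Y$.*

PROOF. Every tame net is a translate of one lying in some $[0,u]$. For such a net and $\delta>0$, take $p$ and $l$ from proposition 2.8. Give $X=c_{00}$ its finest locally convex topology. It is then a Mackey space on which every real sublinear function is continuous. By (1.2), $p$ satisfies (1.1) at $0$, and $l\in\partial(\varphi\circ p)(0)$. The lifting property supplies the operator required in proposition 2.8 (ii).

Let $Y$ be a Banach space. By (1.2) order intervals are weakly bounded, hence bounded. Choose $R_m\ge1$ bounding the norm on $[-2B_m,2B_m]$. By proposition 2.8 (i),

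$$\|p(x)-p(z)\|\le\sum_mR_m|x_m-z_m|\le2\Big(\sum_m4^mR_m^2|x_m-z_m|^2\Big)^{1/2}.$$

Thus $p$ extends to a Lipschitz sublinear map on a weighted sequence space isometric to $\ell^2$. The form $l\le\varphi\circ p$ extends continuously to a subgradient of $\varphi\circ p$ at $0$. Lift it, restrict the lifting to $c_{00}$, and conclude as before. ∎

**THEOREM 3.3.** *Let $\varphi\in C'$, and suppose that $\|\cdot\|_\varphi$ is a norm on $C-C$. The following are equivalent:*

(i) *$\varphi$ has the lifting property;*

(ii) *every tame net in $C$ converges for $\|\cdot\|_\varphi$ to a point of $C$.*

*If $Y$ is a Banach space, they are also equivalent to*

(iii) *$\varphi\circ\partial p(0)=\partial(\varphi\circ p)(0)$ for every Lipschitz sublinear $p:\ell^2\to Y$.*

PROOF. Condition (ii) gives (H) for the topology of $\|\cdot\|_\varphi$, so it implies (i) by theorem 3.1. In the Banach case (i) implies (iii).

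Assume (i), or (iii) in the Banach case. A tame net in $C$ lies in some $[0,u]$. By theorem 3.2 it has a limit in $C-\delta u$ for every $\delta>0$. Limits in a norm are unique, so these limits are all the same point $y$. Thus $y+\delta u\in C$ for all $\delta>0$, and $y\in C$ because $C$ is closed in $Y$. ∎

REMARK. The assumption that $\|\cdot\|_\varphi$ is a norm cannot simply be deleted. For $\varphi=0$ condition (ii) is trivial, while (i) asserts that subgradients always exist. This fails for the space $Y$ of continuous functions on $[-1,1]$, with the pointwise order. A subgradient at $0$ of $f(t)(s)=|t-s|$ would have to equal $-\operatorname{sign}s$ for $s\ne0$.

## 4. Cones with a bounded base.

We now pass from the Mackey interior of $C'$, used in [12], to the strong interior. This corresponds to replacing a weakly compact base of $C$ by a bounded one.

**THEOREM 4.1.** *Let $Y$ be sequentially complete, let $(C')^\circ_\beta\neq\emptyset$, and let $X$ be a Mackey space. Then*

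$$\varphi\circ\partial f(x_0)=\partial(\varphi\circ f)(x_0)\qquad\text{for all }\varphi\in(C')^\circ_\beta .$$

*For every $\psi\in C'$, the set $\psi\circ\partial f(x_0)$ is $\beta(X',X)$-dense in $\partial(\psi\circ f)(x_0)$.*

PROOF. Let $\varphi\in(C')^\circ_\beta$; then $\|\cdot\|_\varphi$ is a norm. Choose a bounded closed absolutely convex $M\subset Y$ whose polar satisfies $\varphi+M^\circ\subset C'$. By the bipolar theorem $\{c\in C:\varphi(c)\le1\}\subset M$. Hence, on $C$, each continuous seminorm of $Y$ is dominated by a multiple of $\varphi$.

Let $(y_n)$ be a $\|\cdot\|_\varphi$-Cauchy sequence in $[0,u]$. Passing to a subsequence, write

$$y_{n+1}-y_n=c_n-d_n,\qquad c_n,d_n\in C,\qquad\varphi(c_n+d_n)\le2^{-n}.$$

Both $\sum c_n$ and $\sum d_n$ converge in $Y$. So $y_n$ converges in $Y$ to some $y\in[0,u]$, and $\pm(y-y_n)\le\sum_{m\ge n}(c_m+d_m)$. Thus $\|y-y_n\|_\varphi\to0$, and theorem 3.1 (b) applies.

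Next let $x'\in\partial(\psi\circ f)(x_0)$, and fix $x_1'\in\partial(\varphi\circ f)(x_0)$. Since $\psi+\varphi/n\in(C')^\circ_\beta$, there are $T_n\in\partial f(x_0)$ with $(\psi+\varphi/n)\circ T_n=x'+x_1'/n$. Then

$$\psi\circ T_n-x'=n^{-1}(x_1'-\varphi\circ T_n)\to0$$

strongly, because $\partial(\varphi\circ f)(x_0)$ is equicontinuous and hence strongly bounded. ∎

As an application, let $X$ and $Z$ be Banach spaces and let $K\subset X$ be open and convex. Order $Y=\mathbb R\times Z$ by the cone

$$C_Z=\{(t,z):\|z\|\le t\}.$$

A continuous $F:K\to Z$ is *delta-convex* with continuous *control function* $g$, in the sense of Veselý and Zajíček [11], precisely when $(g,F)$ is convex for this order. Support theorems for such maps provide some supporting pair; see Olbryś and Páles [7, Theorem 4.9]. Theorem 4.1, with $\varphi(t,z)=t$, allows its scalar part to be prescribed.

**COROLLARY 4.2.** *In this situation, for every $x_0\in K$ and every $x'\in\partial g(x_0)$ there is a bounded linear $S:X\to Z$ such that*

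$$\|F(x)-F(x_0)-S(x-x_0)\|\le g(x)-g(x_0)-x'(x-x_0)\qquad(x\in K).$$

REMARK. Take $Z=c_0$ and $u=(1,0)$. The only extreme points of

$$[-u,u]=\{(t,z):|t|+\|z\|\le1\}$$

are $\pm u$. By the Krein–Milman theorem, this interval is not compact in any separated locally convex topology. So theorem 4.1 covers cones which no change of locally convex topology brings into the compact case.

## 5. Regular subdifferentiability and reflexivity.

The last theorem shows that density cannot be improved to equality in the second assertion of theorem 4.1.

**THEOREM 5.1.** *A Banach space $Y$ is reflexive if and only if, for every closed convex cone $C\subset Y$ with $(C')^\circ_\beta\ne\emptyset$, every $\varphi\in C'$ has the lifting property.*

*If $Y$ is not reflexive, there are such a cone with nonvoid interior, a $\varphi\in C'$ and a Lipschitz sublinear $p:\ell^2\to Y$ for which $\varphi\circ\partial p(0)\ne\partial(\varphi\circ p)(0)$.*

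PROOF. The order intervals of such a cone are closed, convex and bounded. If $Y$ is reflexive, theorem 3.1 (a) applies.

Otherwise write $Y=\mathbb R^2\times Z$, up to isomorphism, with $Z$ nonreflexive. By a theorem of James [4], the unit balls of $Z$ and $Z'$ contain sequences $(z_n)_{n\ge1}$ and $(z_k')_{k\ge1}$ with

$$z_k'(z_n)=\tfrac12\quad(k\le n),\qquad z_k'(z_n)=0\quad(k>n).$$

Let $z_0'$ be a weak\* cluster point of $(z_k')$. Then $z_0'(z_n)=0$ for all $n$. Define

$$N(z)=\sum_{k\ge0}2^{-k-1}|z_k'(z)|\le\|z\|,$$

$$C=\{(s,t,z):\ t\ge0,\ N(z)\le s,\ \|z\|\le s+t\},\qquad\varphi(s,t,z)=s.$$

This cone is closed and convex, $(1,1,0)$ is an interior point of it, and $\varphi\in C'$. On $C$ we have $|s|+|t|+\|z\|\le2(s+t)$, so the functional $s+t$ belongs to $(C')^\circ_\beta$.

The sequence $v_n=(1,0,z_n)$ lies in $[0,(2,0,0)]$, and

$$\pm(v_n-v_m)\le(2^{-m},2,0)\qquad(n\ge m).$$

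It is therefore tame, by proposition 2.1 (ii).

If $\pm(s,t,z)\le(\tilde s,\tilde t,\tilde z)$, then $N(\tilde z\pm z)\le \tilde s\pm s$, and so $N(z)\le \tilde s$. Hence $N(z)\le\|(s,t,z)\|_\varphi$. If $(v_n)$ had a $\|\cdot\|_\varphi$-limit $(s,t,z)$, we would thus have $N(z_n-z)\to0$. This gives $z_k'(z)=\frac12$ for all $k\ge1$ and $z_0'(z)=0$, which contradicts the choice of $z_0'$.

So $(v_n)$ is tame and has no limit. Theorem 3.2 yields the required map $p$. ∎

REMARK. By the proof of theorem 4.1, the cone just constructed satisfies (H) for the functional $s+t$. Hence its decreasing nets have infima, and every convex function on a Mackey space satisfying (1.1) has subgradients at $x_0$. Regular subdifferentiability therefore does not follow from the order completeness hypothesis of [2], [3], [6].

## REFERENCES

1. J. M. Borwein, *Continuity and differentiability properties of convex operators*, Proc. London Math. Soc. (3) 44 (1982), 420–444.
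2. J. M. Borwein, *Subgradients of convex operators*, Math. Operationsforsch. Statist. Ser. Optim. 15 (1984), 179–191.
3. M. M. Fel'dman, *On sufficient conditions for the existence of supports of sublinear operators* (Russian), Sibirsk. Mat. Zh. 16 (1975), 132–138.
4. R. C. James, *Weak compactness and reflexivity*, Israel J. Math. 2 (1964), 101–119.
5. A. G. Kusraev and S. S. Kutateladze, *Subdifferentials: theory and applications*, Kluwer, Dordrecht, 1995.
6. A. B. Németh, *On the subdifferentiability of convex operators*, J. London Math. Soc. (2) 34 (1986), 552–558.
7. A. Olbryś and Zs. Páles, *Support theorems in abstract settings*, arXiv:1710.02697.
8. R. R. Phelps, *Lectures on Choquet's theorem*, 2nd ed. (Lecture Notes in Math. 1757), Springer-Verlag, Berlin, 2001.
9. H. H. Schaefer, *Topological vector spaces*, Macmillan, New York, 1966.
10. M. Valadier, *Sous-différentiabilité de fonctions convexes à valeurs dans un espace vectoriel ordonné*, Math. Scand. 30 (1972), 65–74.
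11. L. Veselý and L. Zajíček, *Delta-convex mappings between Banach spaces and applications*, Dissertationes Math. 289 (1989).
12. J. Zowe, *Subdifferentiability of convex functions with values in an ordered vector space*, Math. Scand. 34 (1974), 69–83.
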